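# The overfitting time of gradient tree boosting and its dependence on the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient tree boosting is regularized by stopping early, but existing consistency results give only sufficient conditions on how fast the number of rounds may grow. We find the necessary and sufficient condition for Friedman's least-squares algorithm, with a fixed learning rate and trees of bounded size that are fitted optimally or within a constant factor. Given $n$ samples in $\mathbb R^d$, the algorithm is universally consistent if and only if the number of rounds diverges and is $o(n)$ for $d=1$, $o(n/\log\log n)$ for $d=2,3$, and $o(n/\log n)$ for $d\ge4$. When the inputs have a density, the dependence on the dimension disappears. For every $d\ge2$, every density and every nonzero noise, overfitting begins at order $n/\log\log n$. The proofs combine a uniform convergence bound along the boosting path with an analysis of how quickly the functional gradient finds boxes that fit noise.

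## 1 Introduction

Gradient tree boosting [12] is a standard method for prediction from tabular data and the basis of systems such as XGBoost [9]. Each round fits a small regression tree to the residuals and adds a multiple of it to the predictor. If the process is never stopped, it eventually fits the noise, so the number of rounds is its main regularization parameter.

Stopping sufficiently early is known to give consistency [6, 8, 19]. Much less is known about how late one may stop. Bartlett and Traskin [5] raised this question for AdaBoost after proving that $n^{1-\varepsilon}$ rounds are safe. For regression trees, a parameter count as in [4] charges each round $O(\log n)$ and so allows $o(n/\log n)$ rounds. Such a count does not show whether the algorithm uses this capacity. We therefore ask: *for exactly which numbers of rounds is gradient tree boosting consistent?*

We answer this with two tools. The first is a uniform convergence bound that uses both the number of leaves in the ensemble and the size of their coefficients (Section 3). It often reduces the charge per round from $\log n$ to $\log\log n$. The second bounds the training loss through the functional gradient (Section 4). It shows that if typical points lie in many nearly disjoint boxes of mass $k/n$, then boosting fits a constant share of the noise in $O(n/k)$ rounds.

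The two tools give matching bounds, both for inputs with a density (Section 4.1) and for arbitrary inputs (Section 4.2).

| Input distribution | Round at which consistency is first lost |
|---|---|
| worst case, $d=1$ | $\Theta(n)$ |
| worst case, $d=2,3$ | $\Theta(n/\log\log n)$ |
| worst case, $d\ge4$ | $\Theta(n/\log n)$ |
| any density, $d\ge2$, nonzero noise | $\Theta(n/\log\log n)$ |

Sufficiency in the first and third rows follows from routine counting. Our contributions are the longer safe range in the other two rows and the matching lower bounds. The tree size and the learning rate affect only constants.

## 2 Preliminaries

### 2.1 Problem setting of regression

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)\in\mathbb R^d\times[-1,1]$. Write $\mu$ for the law of $X$ and $\mu_n$ for its empirical version, and put
$$f^*(x)=\mathbb E[Y\mid X=x],\qquad \xi=Y-f^*(X),\qquad \sigma^2=\mathbb E\xi^2 .$$
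The empirical inner product is $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$, where functions are identified with their values on the sample. The training and population losses are $L_n(f)=\|Y-f\|_n^2$ and $L(f)=\mathbb E(Y-f(X))^2$.

Final predictions are clipped to $[-1,1]$. We write $\bar f$ for the clipped function, so $L_n(\bar f)\le L_n(f)$. The excess risk is
$$\mathcal E(f)=\int(\bar f-f^*)^2\,d\mu=L(\bar f)-\sigma^2 .$$
An estimator is *consistent* if its expected excess risk tends to zero. It is *universally consistent* if this holds for every distribution on $\mathbb R^d\times[-1,1]$.

### 2.2 Gradient tree boosting

A *box* is a product of $d$ intervals, possibly unbounded. A tree splits nodes along single coordinates. We use the usual convention that each threshold is the midpoint of two consecutive distinct values among the training points in the node. In particular, each leaf is a box containing a training point.

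Start from $f_0=0$. In round $s$, form the residual $r_s=Y-f_s$, choose a tree $\mathcal T_s$ with at most $J$ leaves, and set
$$f_{s+1}=f_s+\sum_{A\in\mathcal T_s}c_{s,A}\mathbf 1_A,\qquad c_{s,A}=\nu_{s,A}\frac{\langle r_s,\mathbf 1_A\rangle_n}{\mu_n(A)},\qquad \nu_{s,A}\in[0,1].$$
Friedman's algorithm has $\nu_{s,A}=\nu$, a constant learning rate. The decrease in training loss is
$$\delta_s:=L_n(f_s)-L_n(f_{s+1})=\sum_{A\in\mathcal T_s}(2\nu_{s,A}-\nu_{s,A}^2)\frac{\langle r_s,\mathbf 1_A\rangle_n^2}{\mu_n(A)} .$$
Since $2\nu-\nu^2\ge\nu^2$ on $[0,1]$ and $L_n(0)\le1$, we have
$$\sum_{A\in\mathcal T_s}c_{s,A}^2\,\mu_n(A)\le\delta_s,\qquad \sum_s\delta_s\le1. \tag{1}$$

The functional gradient of $L_n$ at $f_s$ is $-2r_s$. We measure gradients and predictors by
$$\|r\|_*=\max_{A:\,\mu_n(A)>0}\frac{|\langle r,\mathbf 1_A\rangle_n|}{\sqrt{\mu_n(A)}},\qquad \|g\|_{\mathcal B}=\inf\Big\{\sum_j|c_j|\sqrt{\mu_n(A_j)}:\ g=\sum_jc_j\mathbf 1_{A_j}\Big\},$$
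where $A$ and $A_j$ are boxes and the sums are finite. Then $|\langle r,g\rangle_n|\le\|r\|_*\|g\|_{\mathcal B}$.

**Assumption 1.** There is $\rho>0$ such that $\delta_s\ge\rho\|r_s\|_*^2$ in every round.

The training points in any box can be isolated in one leaf by at most $2d$ splits. Hence Assumption 1 holds with $\rho=\nu$ when $J\ge2d+1$ and $\mathcal T_s$ is a best least-squares tree, with arbitrary tie-breaking. It also holds, with a smaller $\rho$, when the tree's gain is within a constant factor of the best. With the leaf penalty $\lambda$ of [9] and a tree maximizing the penalized gain, it holds with $\rho=\nu/(1+\lambda)$.

Throughout, $d$, $J$ and $\rho$ are fixed as $n\to\infty$, and $t_n\ge1$ is a deterministic number of rounds. We set
$$\kappa_d(n)=\begin{cases}1,&d=1,\\ \log\log n,&d=2,3,\\ \log n,&d\ge4.\end{cases}$$

## 3 Uniform convergence along the boosting path

The first result does not need Assumption 1. It applies to every way of growing the trees, including greedy CART.

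**Theorem 1.**

(a) Suppose that $t_n=o(n/\kappa_d(n))$, or that $\mu$ has a Lebesgue density and $t_n=o(n/\log\log n)$. Then
$$\mathbb E\max_{t\le t_n}|L(\bar f_t)-L_n(\bar f_t)|\to0 .$$

(b) Suppose that $\mu$ has a density and $t_n=O(n/\log\log n)$. For every $\beta>0$ there is $\zeta>0$ such that, with probability tending to one, all $t\le t_n$ satisfy
$$\|\bar f_t-f^*\|_n^2\ge\beta\quad\Longrightarrow\quad\mathcal E(f_t)\ge\zeta .$$

*Proof outline.* Call a leaf heavy if its mass exceeds $\mathrm{polylog}(n)/n$, and light otherwise. By (1), heavy leaves have small coefficients, and their sum is close to a fixed space of dimension $o(n)$. If $d\le3$ or $\mu$ has a density, each light leaf splits into a bounded number of pieces from a list of only $n\,\mathrm{polylog}(n)$ sets. Selecting $O(t)$ sets from this list has entropy $O(t\log\log n)+o(n)$. Appendix A gives the full proof. ∎

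Part (b) concerns the critical scale, where uniform convergence fails. It says that errors at the training points cannot be confined to spikes of vanishing mass.

## 4 Controlling the training loss via functional gradient

We next compare the boosting path with an arbitrary combination of boxes. The proofs of Theorems 2 and 3 and Corollary 1 are in Appendix B.

**Theorem 2.** Under Assumption 1, every finite combination $g$ of box indicators and every $t\ge1$ satisfy
$$L_n(f_t)-L_n(g)\le\frac{2(\|g\|_{\mathcal B}+\sqrt J)}{\sqrt{\rho\log(t+1)}}. \tag{2}$$
Moreover, for $0\le u<t$ and $\Delta=L_n(f_u)-L_n(f_t)$,
$$L_n(f_u)-L_n(g)\le\Big(1+2\sqrt{J/\rho}\Big)\Delta+2\sqrt{\frac{\Delta}{\rho(t-u)}}\,\Big(\|g\|_{\mathcal B}+\sqrt{Ju}\Big). \tag{3}$$

Inequality (2) follows the classical convergence argument for greedy fitting [6, 15]. Together with Theorem 1, it gives consistency.

**Corollary 1.** Suppose that Assumption 1 holds, $t_n\to\infty$, and $t_n$ satisfies either condition of Theorem 1(a). Then $\mathbb E\mathcal E(f_{t_n})\to0$ and $\mathbb EL_n(f_{t_n})\to\sigma^2$.

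Inequality (3) gives lower bounds. If some combination of small norm fits the noise, then boosting must fit the noise too. We build such combinations from the following families.

**Definition 1 (Spread family).** Let $Q$ be a probability measure and let $M,C_0\ge1$. A finite family $\mathcal A$ of boxes is *$k$-spread* for $(Q,M,C_0)$ at sample size $n$ if, for some integer $R\ge1$:

1. $Q$-almost every $x$ lies in exactly $R$ boxes of $\mathcal A$;
2. $Q(A)\ge k/n$ for every $A\in\mathcal A$;
3. for $Q$-almost every $x$,
$$R^{-2}\sum_{A,A'\ni x}\exp\big(MnQ(A\cap A')\big)\le C_0 .$$

**Theorem 3.** Suppose that Assumption 1 holds, that $\mu$ has density $p$ with respect to $Q$, and that
$$\tau:=\mathbb E\big[\xi^2\mathbf 1\{p(X)\le M\}\big]>0 .$$
Suppose that, along a sequence of sample sizes, there are $k_n$-spread families for $(Q,M,C_0)$, with $t_nk_n/n\ge c>0$ and $t_n/\sqrt n\to\infty$. Then along that sequence
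$$\liminf\ \mathbb E\|\bar f_{t_n}-f^*\|_n^2\ge\beta ,$$
where $\beta>0$ depends only on $\tau,C_0,c,J,\rho$.

### 4.1 Case study I: Inputs with a density

**Theorem 4.** Let $d\ge2$, let $\mu$ have a Lebesgue density, and let $\sigma^2>0$. Suppose that Assumption 1 holds and $t_n\to\infty$.

(a) $\mathbb E\|\bar f_{t_n}-f^*\|_n^2\to0$ if and only if $t_n=o(n/\log\log n)$.

(b) Among sequences with $t_n=O(n/\log\log n)$, boosting is consistent if and only if $t_n=o(n/\log\log n)$.

The theorem needs no regularity of $f^*$ and no upper or lower bound on the density. Its proof is in Appendix C.

The iterated logarithm has a simple explanation. A point lies in roughly $\log n$ rectangles that have very different aspect ratios and hold $k$ sample points each. When $2^k\approx\log n$, one of these rectangles carries noise of a single sign. One leaf can therefore fit about $\log\log n$ noisy labels.

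### 4.2 Case study II: Arbitrary inputs

**Theorem 5.** Under Assumption 1, gradient tree boosting stopped after $t_n$ rounds is universally consistent on $\mathbb R^d$ if and only if
$$t_n\to\infty\qquad\text{and}\qquad t_n\,\kappa_d(n)/n\to0 .$$

*Proof outline.* Sufficiency is Corollary 1. For necessity, we nest finite point configurations to obtain one distribution that has $\Omega(\kappa_d(n))$-spread families at infinitely many sample sizes. Theorem 3 then shows that the noise is fitted. Most training points are also alone in a cluster of mass $\Theta(1/n)$ on which the predictor is constant. The fitted noise therefore affects a constant fraction of test points. Appendix D gives the full proof. ∎

For $d\ge4$, Theorems 4 and 5 show that the parameter count is tight in the worst case, although it is loose for every distribution with a density.

## 5 Related work

Bühlmann [8] proved consistency of least-squares boosting with trees when the number of rounds grows sufficiently slowly. Bickel, Ritov and Zakai [6] established consistent stopping for a broad class of greedy procedures, and Zhang and Yu [19] gave explicit stopping rules under restricted step sizes. Barron, Cohen, Dahmen and DeVore [4] analyzed greedy regression by covering the clipped spans of a few dictionary elements. Our count for $d\ge4$ is of this kind. To our knowledge, no matching necessary growth condition was known for gradient tree boosting.

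Jiang [14] showed that boosting can overfit when it is run indefinitely, while Wyner et al. [18] argued that interpolating ensembles may confine noise to small spikes. Theorem 1(b) rules out such spikes at the critical scale. The AdaBoost results of [5] concern a different update, in which a whole $\pm1$-valued tree receives one coefficient. For such votes, Alon et al. [2] relate expressivity to discrepancy. Dombry and Duchamps [11] study a vanishing learning rate limit. Ki and Guntuboyina [16] obtain nearly minimax rates for a constrained estimator over the function class underlying XGBoost, rather than for its iterates.

The three regimes of Theorem 5 parallel those of $\varepsilon$-nets for boxes. The worst-case size of such a net is of order $\varepsilon^{-1}\kappa_d(1/\varepsilon)$ [3, 17]; see [10] for related bounds on the VC dimension of unions. We take the splitting of boxes into octants from Aronov, Ezra and Sharir [3]. Our four-dimensional configuration adapts the rectangle construction of Pach and Tardos [17], and our planar one is the classical digit-reversal set. The second-moment calculation behind Theorem 3 is familiar from combinatorial hypothesis testing [1].

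## 6 Conclusion and limitation

We characterized the stopping sequences for which least-squares gradient tree boosting is universally consistent. We also located the onset of overfitting for every noisy distribution with a density in dimension at least two.

Several cases remain open. Greedy CART need not satisfy Assumption 1, so only Theorem 1 is guaranteed to cover it. For a density and $t_n\gg n/\log\log n$, we prove that the error at the training inputs stays positive, but we do not determine the test error. The lower bound in Theorem 5 has no such restriction on $t_n$, but it uses singular distributions and midpoint thresholds. Finally, we do not treat other losses, growing trees or vanishing learning rates.

## A Proofs for Section 3

Write $\ell=\log n$ and $T=Jt_n$. Estimates are for sufficiently large $n$, and "with high probability" means with probability tending to one. The *trace* of a set on a sample is the set of indices of the sample points that it contains.

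### A.1 Standard facts

**(F1)** Boxes have at most $(m+1)^{2d}$ traces on $m$ points. By the relative deviation inequalities [7, Theorem 5.1], there is $C_d$ such that, for $m$ i.i.d. points and with high probability as $m\to\infty$, all boxes satisfy
$$\mu(A)\le2\mu_m(A)+C_d\frac{\log m}{m},\qquad \mu_m(A)\le2\mu(A)+C_d\frac{\log m}{m}.$$

**(F2)** On a vector space of dimension at most $D$, any $m\ge D\ge1$ affine inequalities have at most $\sum_{j\le D}\binom mj\le(em/D)^D$ truth patterns. This bound is $e^{o(n)}$ if $m=O(n)$ and $D=o(n)$.

**(F3)** The strong density theorem [13] states the following. If $E\subset\mathbb R^d$ is measurable, then for almost every $x\in E$ we have $|E\cap A|/|A|\to1$ as the diameter of a nondegenerate box $A\ni x$ tends to zero. Here $|\cdot|$ denotes volume.

Every leaf has $\mu_n(A)\ge1/n$. By (F1), with high probability all leaves satisfy $\mu(A)\le\ell^2\mu_n(A)$. By (1), all $f_t$ with $t\le t_n$ then belong to the deterministic class
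$$\mathcal F_n=\Big\{\sum_{j=1}^Tc_j\mathbf 1_{A_j}:\ A_j\text{ boxes},\ \sum_jc_j^2\mu(A_j)\le\ell^2\Big\}.$$

### A.2 Approximation by few subspaces

Say that $(\mathcal F_n)$ has *subspace entropy at most $H$* if the following holds for every fixed integer $K\ge2$. There is a deterministic sequence $\epsilon_n\to0$ such that, with high probability over $N=Kn$ i.i.d. inputs, one can find subspaces of $\mathbb R^N$ with three properties:

- there are at most $e^{(H+\epsilon_n)n}$ of them;
- each has dimension at most $\epsilon_nn$;
- the value vector of every $f\in\mathcal F_n$ is within unnormalized $\ell_1$-distance $\epsilon_nn$ of one of them.

Note that $H$ may not depend on $K$.

**Lemma 1.** Let a set of $m$ points carry three linear orders. Call an intersection of three initial segments, one from each order, an *octant*. For every integer $k\ge1$, at most $13mk^2$ octants have between $1$ and $k$ points.

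*Proof.* For each point $x$ and each pair of orders, consider the points preceding $x$ in both. Draw arcs from $x$ to the first $k$ of them in the remaining order. Every out-degree is at most $3k$.

Let $x\ne y$ belong to an octant $S$ with $|S|\le k$. One of them, say $y$, precedes the other in two orders. Any point that precedes $x$ in these two orders and precedes $y$ in the third belongs to $S$. Hence $x\to y$ is an arc.

The octant is determined by the set of its maxima in the three orders. These at most three points are pairwise joined by arcs, so they can be arranged in a directed path. There are at most $m(1+3k+9k^2)$ such paths. ∎

**Lemma 2.** Suppose that $T=o(n)$. The subspace entropy is

1. zero if $d=1$;
2. at most $2d\limsup T\log n/n$ for every $d$;
3. at most $C'_d\limsup T\log\log n/n$ if $d\le3$ or $\mu$ has a density, where $C'_d$ depends only on $d$.

*Proof.* If $d=1$, the values on the sorted sample jump at no more than $2T$ positions. There are $e^{o(n)}$ choices of these positions, and each choice gives a subspace of dimension at most $2T+1$.

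For general $d$, there are at most $(N+1)^{2dT}$ choices of $T$ traces, and each spans a subspace of dimension at most $T$. It remains to prove part 3.

Put $a=\ell^{4d+6}/n$. Call a box *heavy* if $\mu(A)>a$, and *light* otherwise.

*Step 1: heavy boxes.* Rank the $N$ inputs in each coordinate, breaking ties by index. Each box trace is described by a product of rank intervals.

Let $h=\lceil\log_2N\rceil+1$. Every input lies in $h^d$ products of dyadic rank intervals, which we call *dyadic rank boxes*. Every box trace is a disjoint union of the traces of at most $(2h)^d$ dyadic rank boxes.

Let $V_0$ be spanned by the indicators of the dyadic rank boxes that hold at least $\ell^{d+1}$ inputs. Then
$$\dim V_0\le Nh^d/\ell^{d+1}=O(n/\ell).$$
Discarding the smaller pieces shows that every box indicator is within $\ell_1$-distance $(2h)^d\ell^{d+1}=O(\ell^{2d+1})$ of $V_0$.

For $f\in\mathcal F_n$, Cauchy–Schwarz gives
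$$\sum_{j:\,A_j\text{ heavy}}|c_j|\le\sqrt{T\ell^2/a}\le n\,\ell^{-2d-2}.$$
So the heavy part of $f$ is within distance $O(n/\ell)$ of $V_0$.

*Step 2: light boxes when $d\le3$.* By (F1), with high probability each light box holds at most $k=\lceil\ell^{4d+7}\rceil$ inputs. Add dummy orders if $d<3$.

A rank interval with more than one element splits at the middle of the smallest dyadic interval containing it. The two parts are a final segment of one dyadic interval and an initial segment of another. Thus a box trace is a disjoint union of at most eight sets, each of which is an octant, in one of eight orientations, of the points in some dyadic rank box.

Let $\mathcal S$ be the family of all such nonempty sets of size at most $k$. Summing Lemma 1 over orientations and dyadic rank boxes gives
$$|\mathcal S|\le104\,Nh^3k^2 .$$

*Step 3: light boxes when $\mu$ has a density.* Apply a fixed increasing diffeomorphism $\mathbb R\to(0,1)$ to each coordinate. This preserves boxes and absolute continuity, so we may assume that $\mu$ has density $p$ on the unit cube. Define
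$$G_M=\big\{x:\ p(x)\le M,\ \text{and}\ \mu(A)\ge|A|/M\text{ for every box }A\ni x\text{ in the cube}\big\}.$$
It suffices to test boxes with rational corners, so $G_M$ is measurable.

We claim that $\mu(G_M)\uparrow1$. By (F3), $\mu$-almost every $x$ is a strong density point of $\{p\ge1/j\}$ for some $j$. Hence there is $\delta\in(0,1)$ such that $\mu(A')\ge|A'|/(2j)$ whenever $A'\ni x$ has all sides at most $\delta$. Shrinking an arbitrary box $A\ni x$ about $x$ by the factor $\delta$ gives $\mu(A)\ge\delta^d|A|/(2j)$. This proves the claim.

Call the inputs in $G_\ell$ *good*. By Markov's inequality, with high probability only $o(n)$ inputs are not good. Add their coordinate vectors to $V_0$.

A light box that meets $G_\ell$ has volume at most $\ell a$. It is therefore covered by at most $2^d$ disjoint dyadic boxes of the cube, each of volume at most $2^d\ell a$. Each of these lies in a dyadic box of volume exactly $v$, where $v$ is the power of two in $[2^d\ell a,\,2^{d+1}\ell a)$.

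There are at most $(1+\log_2(1/v))^d/v\le n$ dyadic boxes of volume $v$. The expected number of good inputs in any one of them is at most $N\ell v=O(\ell^{4d+8})$. By the Chernoff and union bounds, with high probability none holds more than $\ell^{4d+9}$ good inputs.

Let $\mathcal S$ consist of all box traces on the good inputs of a single dyadic box of volume $v$. Then
$$|\mathcal S|\le n(\ell^{4d+9}+1)^{2d}.$$
Modulo $V_0$, each light box indicator is a sum of at most $2^d$ indicators from $\mathcal S$.

*Step 4: counting.* In both cases $|\mathcal S|\le n\ell^{C}$, with $C$ depending only on $d$. Consider the subspaces spanned by $V_0$ and at most $8^dT$ indicators from $\mathcal S$. They have dimension $o(n)$ and approximate $\mathcal F_n$ within $O(n/\ell)$. The logarithm of their number is at most
$$8^dT\log\frac{en\ell^C}{8^dT}=C8^d\,T\log\log n+o(n),$$
because $T\log(en/T)=o(n)$. ∎

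### A.3 Proof of Theorem 1

Suppose that the subspace entropy is at most $H$. Fix $K$, and fix $\eta>0$ with $1/\eta$ an integer.

Clip each vector of each subspace to $[-1,1]$ and round its coordinates down to multiples of $\eta$. The result is determined by $2N/\eta$ affine inequalities. By (F2), we obtain a set $\mathcal Q\subset[-1,1]^N$ of size at most $e^{(H+o(1))n}$. Every $f\in\mathcal F_n$ has some $q\in\mathcal Q$ with
$$|\bar f(X_i)-q_i|\le2\eta\quad\text{for all but at most }\epsilon_nn/\eta=o(n)\text{ indices}. \tag{4}$$
Below, we first draw all $N$ examples and construct $\mathcal Q$. We then select the $n$ training examples by independent randomization, and the others form a ghost sample.

**Part (a).** Lemma 2 gives $H=0$. Fix $\beta>0$, $K=2$ and $\eta<\beta/40$.

Suppose that some $f\in\mathcal F_n$ has $|L_n(\bar f)-L(\bar f)|>2\beta$. By Chebyshev's inequality, its training and ghost losses differ by more than $\beta$ with conditional probability at least $1/2$. The squared loss is $4$-Lipschitz on $[-1,1]$. By (4), some $q\in\mathcal Q$ then has training and ghost losses that differ by more than $\beta-16\eta-o(1)>\beta/2$.

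Select one training example uniformly from each of $n$ fixed pairs. For a fixed $q$, Hoeffding's inequality bounds the probability of such a difference by $2e^{-n\beta^2/128}$. A union bound over $\mathcal Q$ proves uniform convergence in probability. The losses are bounded, so convergence in expectation follows.

**Part (b).** Lemma 2 gives $H<\infty$. Choose $\eta$, then $K$, then $\zeta$, so that
$$25\eta^2\le\beta/2,\qquad \frac{\beta}{10}\log K>H+3,\qquad \zeta=\frac{\eta^2}{2K}.$$
Suppose that some $f\in\mathcal F_n$ has $\|\bar f-f^*\|_n^2\ge\beta$ and $\mathcal E(f)<\zeta$.

Since $|\bar f-f^*|\le2$, at least $\beta n/8$ training inputs have $|\bar f-f^*|>5\eta$. On the other hand, $\mu(|\bar f-f^*|>\eta)\le1/(2K)$. With conditional probability at least $1/2$, at most $n$ ghost inputs therefore have $|\bar f-f^*|>\eta$.

In that case, (4) gives $q\in\mathcal Q$ for which
$$I_q=\{i\le N:\ |q_i-f^*(X_i)|>3\eta\}$$
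has at most $3n$ elements and contains at least $\beta n/10$ training indices.

Select the training indices as a uniform $n$-subset. Any $j$ given indices are all selected with probability at most $K^{-j}$. For a fixed $q$ with $|I_q|\le3n$, the event above thus has probability at most $2^{3n}K^{-\beta n/10}$. By the choice of $K$, the union bound over $\mathcal Q$ tends to zero. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

For every $s<t$, monotonicity of the training loss and convexity give
$$L_n(f_t)-L_n(g)\le2\langle r_s,g-f_s\rangle_n\le2\|r_s\|_*\big(\|g\|_{\mathcal B}+\|f_s\|_{\mathcal B}\big). \tag{5}$$
By (1) and Cauchy–Schwarz, $\|f_s\|_{\mathcal B}\le\sqrt{Js}$. If the left side of (5) equals $\epsilon>0$, then
$$1\ge\rho\sum_{s<t}\|r_s\|_*^2\ge\frac{\rho\epsilon^2}{4(\|g\|_{\mathcal B}+\sqrt J)^2}\sum_{s<t}\frac1{s+1}.$$
This proves (2).

For (3), choose $s\in[u,t)$ with $\delta_s\le\Delta/(t-u)$, so that $\|r_s\|_*^2\le\Delta/(\rho(t-u))$. Applying Cauchy–Schwarz separately to the rounds before and after $u$ gives
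$$\|f_s\|_{\mathcal B}\le\sqrt{Ju}+\sqrt{J(t-u)\Delta}.$$
Substitute both bounds into (5) and add $\Delta$ to each side. ∎

### B.2 Proof of Corollary 1

Finite combinations of box indicators are dense in $L_2(\mu)$. A fixed combination $g_0=\sum_jc_j\mathbf 1_{A_j}$ has $\|g_0\|_{\mathcal B}\le\sum_j|c_j|$ and $\mathbb EL_n(g_0)=L(g_0)$. Hence (2) implies $\limsup\mathbb EL_n(f_{t_n})\le\sigma^2$. Theorem 1(a) gives
$$\sigma^2\le\mathbb EL(\bar f_{t_n})\le\mathbb EL_n(f_{t_n})+o(1),$$
and both claims follow. ∎

### B.3 Proof of Theorem 3

*Step 1: a combination of boxes that fits the noise.* Let $G=\{p\le M\}$ and $k=k_n$. Define
$$W_A=\prod_{i=1}^n\Big(1+\tfrac12\xi_i\mathbf 1_{A\cap G}(X_i)\Big),\qquad g=\frac1R\sum_{A\in\mathcal A}W_A\mathbf 1_A .$$
The factors of $W_A$ are independent, lie in $[0,2]$, and have mean one. Since $\mathbb E[\xi\mid X]=0$ and $\mathbb E[\xi^2\mid X]\le1$,
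$$\mathbb EW_AW_{A'}=\Big(1+\tfrac14\mathbb E\big[\xi^2\mathbf 1_{A\cap A'\cap G}(X)\big]\Big)^n\le e^{MnQ(A\cap A')}.$$
The same bound holds with the first factors omitted. Conditioning on $(X_1,Y_1)$ and using properties 1 and 3 of Definition 1, we obtain
$$\mathbb E\langle\xi,g\rangle_n=\mathbb E\,\xi_1g(X_1)=\frac\tau2,\qquad \mathbb E\|g\|_n^2\le4C_0 .$$
Property 3 also gives $\mathbb E\int g^2dQ\le C_0$.

By the arithmetic–geometric mean inequality and property 2,
$$\sqrt{\mu_n(A)}\le\tfrac12\sqrt{n/k}\,\big(\mu_n(A)+Q(A)\big).$$
Because $W_A\ge0$, it follows that
$$\|g\|_{\mathcal B}\le\tfrac12\sqrt{n/k}\,\Big(\int g\,d\mu_n+\int g\,dQ\Big),\qquad \mathbb E\|g\|_{\mathcal B}^2\le3C_0\,n/k .$$

Set $\theta=\tau/(8C_0)\le1$ and $\epsilon_0=\tau^2/(32C_0)$. Then
$$\mathbb E\|\xi-\theta g\|_n^2\le\sigma^2-\theta\tau+4C_0\theta^2=\sigma^2-2\epsilon_0 .$$
Choose a fixed finite combination $g_0$ of box indicators sufficiently close to $f^*$ in $L_2(\mu)$. By Minkowski's inequality, $g'=g_0+\theta g$ then satisfies $\mathbb EL_n(g')\le\sigma^2-\epsilon_0$ for every $n$ in the sequence.

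*Step 2: boosting fits the noise.* Apply (3) to $g'$, with $u=\lfloor\sqrt n\rfloor$ and $t=t_n$. Corollary 1 gives $\mathbb EL_n(f_u)\to\sigma^2$. The assumptions on $t_n$ give
$$\limsup\frac{\mathbb E\big(\|g'\|_{\mathcal B}+\sqrt{Ju}\big)^2}{t_n-u}\le\frac{3C_0}{c}.$$
Taking expectations in (3) and applying Cauchy–Schwarz, we find that $D=\liminf\mathbb E\Delta$ satisfies
$$\epsilon_0\le\Big(1+2\sqrt{J/\rho}\Big)D+2\sqrt{\frac{3C_0D}{\rho c}} .$$
Thus $D\ge D_0>0$, where $D_0$ depends only on $\tau,C_0,c,J,\rho$. Consequently $\limsup\mathbb EL_n(\bar f_{t_n})\le\sigma^2-D_0$.

Minkowski's inequality and $\sigma\le1$ now give
$$\liminf\big(\mathbb E\|\bar f_{t_n}-f^*\|_n^2\big)^{1/2}\ge\sigma-\sqrt{\sigma^2-D_0}\ge D_0/2 .$$
Take $\beta=D_0^2/4$. ∎

## C Proofs for inputs with a density

We prove Theorem 4. As in Lemma 2, use coordinates in which $\mu$ has density $p$ on the unit cube, and let $Q$ be Lebesgue measure in these coordinates. This changes only the description of the boxes used in the analysis. Since $\sigma^2>0$, we can fix $M\ge1$ with $\tau>0$.

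*A spread family.* Set
$$k=\Big\lfloor\frac{\log\log n}{4M}\Big\rfloor,\qquad R=\lceil e^{2Mk}\rceil,\qquad w=\lfloor n/k^R\rfloor .$$
Then $R\le\sqrt{\log n}+1$, so $k^R=n^{o(1)}$ and $w\ge1$.

For each $j=0,\dots,R-1$, partition the cube by cutting the first coordinate into $k^j$ equal intervals and the second into $wk^{R-1-j}$ equal intervals. Let $\mathcal A$ consist of the cells of these $R$ partitions.

Every point lies in $R$ cells. Each cell has volume $1/(wk^{R-1})\in[k/n,\,2k/n]$. Cells from different partitions overlap in at most a $1/k$ fraction of this volume, hence in volume at most $2/n$. Therefore
$$R^{-2}\sum_{A,A'\ni x}e^{MnQ(A\cap A')}\le e^{2M}+\frac{e^{2Mk}}R\le e^{2M}+1 .$$
So $\mathcal A$ is $k$-spread with $C_0=e^{2M}+1$.

*Sufficiency.* If $t_n=o(n/\log\log n)$, Corollary 1 gives consistency. Theorem 1(b) then gives $\|\bar f_{t_n}-f^*\|_n^2\to0$ in probability. This variable is at most $4$, so it also tends to zero in expectation.

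*Necessity.* Otherwise, $t_nk/n$ is bounded away from zero along a subsequence. Theorem 3 gives $\liminf\mathbb E\|\bar f_{t_n}-f^*\|_n^2\ge\beta>0$ along it. This proves (a).

Along the same subsequence, $\|\bar f_{t_n}-f^*\|_n^2\ge\beta/2$ with probability at least $\beta/8-o(1)$. If also $t_n=O(n/\log\log n)$, Theorem 1(b) supplies $\zeta>0$ such that $\mathbb E\mathcal E(f_{t_n})\ge\zeta\beta/8-o(1)$. This proves (b). ∎

## D Proofs for arbitrary inputs

### D.1 Finite configurations

**Lemma 3.** For all large $n$, there are integers $k\ge\kappa_d(n)/20$ and $R\ge1$, a nonempty set $Z\subset\mathbb R^d$ with $|Z|\le\sqrt n$, and a finite family $\mathcal A$ of open boxes with the following properties.

- No point of $Z$ lies on the boundary of a box.
- Each box contains exactly $k$ points of $Z$.
- Each $z\in Z$ lies in exactly $R$ boxes, and
$$R^{-2}\sum_{A,A'\ni z}e^{2|A\cap A'\cap Z|}\le30. \tag{6}$$

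*Proof.* Additional coordinates can be left unrestricted, so it suffices to treat $d=1,2,4$.

*Dimension one.* Take one point and one interval around it. Then $k=R=1$.

*Dimension two.* Let $k=\lfloor\frac14\log\log n\rfloor$ and $R=\lceil e^{2k}\rceil$. Map each word $(a_1,\dots,a_R)\in\{0,\dots,k-1\}^R$ to the point
$$\Big(\sum_ia_ik^{R-i},\ \sum_ia_ik^{i-1}\Big).$$
This gives $k^R=n^{o(1)}$ points.

Fixing $a_1,\dots,a_{j-1}$ is an interval constraint on the first coordinate. Fixing $a_{j+1},\dots,a_R$ is an interval constraint on the second. Hence the $k$ words that agree outside position $j$ form the trace of an open box with half-integer endpoints. Take one box for each such set of words.

Each point lies in $R$ boxes, and two different boxes through it share no other point of $Z$. The left side of (6) is at most $e^2+e^{2k}/R\le e^2+1$.

*Dimension four.* Let $b=15$ and $k=\lfloor\frac1{10}\log n\rfloor$. For $j=0,\dots,k-1$, partition the unit square into rectangles of width $b^{-j}$ and height $b^{-(k-1-j)}$, and say that these have type $j$. Represent a rectangle $[u_1,u_2]\times[v_1,v_2]$ by the point $(u_1,u_2,v_1,v_2)\in\mathbb R^4$. This gives $kb^{k-1}\le\sqrt n$ points.

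For every center $(x,y)$ of a cell of the $b^{k-1}\times b^{k-1}$ grid, take the box
$$\{(u_1,u_2,v_1,v_2):\ u_1<x<u_2,\ v_1<y<v_2\}.$$
It contains the $k$ points whose rectangles contain $(x,y)$. Each rectangle contains $R=b^{k-1}$ centers.

Draw two centers independently and uniformly from a rectangle of type $j$. They share a rectangle of type $j+i$ exactly when their first coordinates agree in $i$ further base-$b$ digits. They share one of type $j-i$ exactly when their second coordinates do.

The number of shared rectangles is therefore $1+U+V$, where $U$ and $V$ are independent, $\Pr(U\ge i)\le b^{-i}$ and $\Pr(V\ge i)\le b^{-i}$. Since $e^2/b<1/2$, the left side of (6) is at most
$$e^2\Big(\sum_{i\ge0}(e^2/b)^i\Big)^2\le4e^2<30 .\qquad∎$$

### D.2 Proof of Theorem 5

Sufficiency is Corollary 1.

**The number of rounds must diverge.** Suppose that $t_n\le t$ along a subsequence. Let $X$ be uniform on the unit cube and let $Y$ be its first coordinate. The function $\bar f_{t_n}$ takes at most $J^t$ values. With probability at least $1/2$, a fresh $Y$ is at distance at least $1/(4J^t)$ from all of them. So the excess risk stays bounded away from zero.

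**The growth condition is necessary.** Suppose that $t_n\kappa_d(n)/n\ge c>0$ on an infinite set $\mathcal N$ of sample sizes. Let $\beta$ be the constant of Theorem 3 for the parameters $(1,30,c/20,J,\rho)$, and set $K=\lceil4/\beta\rceil$.

*Step 1: the distribution.* We construct sample sizes $n_1<n_2<\cdots$ in $\mathcal N$ and nested finite families $\mathcal C_i$ of disjoint closed cubes. Start with $\mathcal C_0=\{[0,1]^d\}$.

Given $\mathcal C_{i-1}$, choose $n=n_i$ so large that Lemma 3 applies and $|\mathcal C_{i-1}|\le\sqrt n$. With $Z$ from that lemma, put
$$w=\Big\lfloor\frac{n}{|\mathcal C_{i-1}|\,|Z|}\Big\rfloor\ge1,\qquad m=w\,|\mathcal C_{i-1}|\,|Z|\in[n/2,\,n].$$
Inside each cube of $\mathcal C_{i-1}$, choose $w$ disjoint open subcubes. Place a scaled copy of $Z$ in each subcube, and intersect that copy's boxes with the subcube. This produces $m$ points, which we call *sites*, and a family $\mathcal A_i$ of boxes.

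Replace each site by $K$ nearby points, chosen so that all $Km$ points have distinct values in every coordinate. Let $\mathcal C_i$ consist of closed cubes of a common side $\delta\le1/i$ centered at these points. Take the perturbations, and then $\delta$, small enough that:

1. each new cube lies in its site's subcube and in every box of $\mathcal A_i$ containing its site, and is disjoint from the other boxes of $\mathcal A_i$;
2. on every coordinate axis, the projections of different new cubes are more than $2\delta$ apart.

Choose a descending chain of cubes uniformly at random, and let $\mu$ be the law of its limit point. Each cube of $\mathcal C_i$ has mass $1/(Km)$. Let $Y$ be a uniform sign independent of $X$, so that $f^*=0$ and $\sigma^2=1$.

*Step 2: error at the training inputs.* At sample size $n=n_i$, every box of $\mathcal A_i$ has mass $k/m\ge k/n$. Also, $n\mu(A\cap A')$ is at most twice the number of sites in $A\cap A'$. By Lemma 3, $\mathcal A_i$ is $k$-spread for $(\mu,1,30)$.

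We have $t_nk/n\ge c/20$, $t_n/\sqrt n\to\infty$ and $\tau=1$. Theorem 3 therefore gives
$$\liminf_i\ \mathbb E\|\bar f_{t_{n_i}}\|_{n_i}^2\ge\beta .$$

*Step 3: error at test inputs.* Call a training input *isolated* if its cube in $\mathcal C_i$ contains no other training input. The expected fraction of inputs that are not isolated is at most $n/(Km)\le2/K\le\beta/2$.

We claim that every tree sends the whole cube of an isolated input $x$ to the same leaf as $x$. Consider a node containing $x$ that is split in coordinate $j$ at $(a+b)/2$, where $a<b$ are consecutive training values in that node. If $x_j\le a$, then $b$ comes from another cube, so $b-x_j>2\delta$. Hence
$$\frac{a+b}2-x_j\ge\frac{b-x_j}2>\delta ,$$
and the threshold does not cut the cube of $x$. The case $x_j\ge b$ is symmetric. The claim follows by induction down the tree.

Thus $f_{t_n}$ is constant on the cube of each isolated input. Along $n=n_i$, using $m\le n$, we obtain
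$$\mathbb E\mathcal E(f_{t_n})\ge\frac1{Kn}\,\mathbb E\sum_{l:\,X_l\text{ isolated}}\bar f_{t_n}(X_l)^2\ge\frac1K\Big(\mathbb E\|\bar f_{t_n}\|_n^2-\frac\beta2\Big)\ge\frac{\beta}{2K}-o(1).$$
Boosting is therefore inconsistent for this distribution. ∎
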